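# Robust Estimation in the Linear Model with the Complete Gaussian Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust maximum likelihood estimate of Calafiore and El Ghaoui minimizes a semidefinite bound on the worst-case residual of an uncertain linear model. Their theorem gives exactness for one unstructured uncertainty block, and its criterion omits the determinants of the uncertain covariances. This paper treats the complete likelihood, with the regression matrix and both covariances uncertain.

When each of the three is given by a well-posed linear-fractional model with its own unstructured block, and the covariances stay finite, the optimal worst-case log-likelihood is attained within $\varepsilon$ in time $(N\log\frac1\varepsilon)^{O(\log^2\frac1\varepsilon)}$, for data of bit length $N$. Under the Exponential Time Hypothesis, the exponent is optimal up to a factor $\log\log\frac1\varepsilon$.

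We also consider affine models with any number of parameters in a product of Euclidean balls. The regression and covariance parameters are separate, and the whitening factors are triangular or symmetric, with relative uncertainty at most $1/2$. Here a semidefinite program gives a bound that is no worse than the exact one for five times the uncertainty. With known covariances the factor five becomes $\sqrt{\pi/2}$, which improves the classical factor $\pi/2$ and is optimal unless P = NP.

*Key words:* Robust estimation, Worst-case likelihood, Semidefinite programming, Approximation schemes, Computational complexity.

## 1 Introduction

When the matrices of a linear gaussian model are known only approximately, it is natural to choose the parameter whose smallest likelihood over the admissible models is largest. Calafiore and El Ghaoui [7] studied this problem for uncertainty in linear-fractional (LFT) form, building on robust least squares [9]. Their main result, Theorem 3 of [7], bounds the worst-case weighted residual by a semidefinite program (SDP). The bound is exact if the whole uncertainty is one unstructured block.

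That theorem leaves two issues open. First, a gaussian density contains the determinant of the covariance. This term is absent from the criterion of [7], although it varies with the uncertainty. As Section 4 shows, the omission can cost an arbitrarily large factor in worst-case likelihood. Second, no accuracy is guaranteed when there are several blocks, which is the case as soon as the regression matrix and a covariance are independently uncertain.

Later work has addressed the second issue for the residual. For affine uncertainty with scalar and full blocks, the matrix cube theorems [3,4] give a bound that is no worse than the exact value for an uncertainty enlarged by $\pi/2$; see [2], Section 7.1. Nesterov's theorem [14] gives the factor $\sqrt{\pi/2}$ for the value of the residual over a box. This is weaker than the same factor for the size of the uncertainty, and says little when the nominal residual dominates. For general subspaces of affine perturbations, logarithmic factors follow from [13]. A fixed number of full blocks leads to a fixed number of quadratic constraints, which can be handled in polynomial time [1,5,10]. These results do not cover the determinant, which depends on all entries of a block. Estimators that keep the determinant have been developed for random, rather than worst-case, model errors [19,20].

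This paper addresses both issues. For three unstructured blocks we give an approximation scheme for the complete likelihood (Theorem 4), with a nearly matching conditional lower bound (Theorem 5). The main tool is a formula for the smallest determinant compatible with a given residual. For structured affine models, under the assumptions of Section 2.1, we give an SDP whose accuracy is independent of all dimensions (Theorem 6). Finally, for affine residuals with repeated scalar and nonrepeated full blocks, we show that the SDP of [7] itself has enlargement factor $\sqrt{\pi/2}$, and that a smaller factor is NP-hard to achieve (Theorem 7).

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and a *contraction* is a matrix of norm at most one. We write $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(X)$ for singular values, and $X\succeq0$ for positive semidefiniteness. Matrices are real and logarithms are natural.

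## 2 Problem Statement

A prior estimate $x_s\in\mathbb R^n$ and a measurement $y_s\in\mathbb R^m$ are independent gaussian samples with means $x$ and $C(\Delta_c)x$. Their inverse covariances are $W_p^TW_p$ and $W_d^TW_d$. The square whitening factors $W_p(\Delta_p)$ and $W_d(\Delta_d)$ are called $P^{-1/2}$ and $D^{-1/2}$ in [7]. The likelihood is $(2\pi)^{-(m+n)/2}\exp(-\ell/2)$, where

$$
\ell(x,\Delta)=\|We\|^2-2\log|\det W|,\qquad
W=\begin{bmatrix}W_d&0\\0&W_p\end{bmatrix},\quad
e=\begin{bmatrix}y_s-C(\Delta_c)x\\x_s-x\end{bmatrix}.
\tag{1}
$$

We set $\ell=+\infty$ if $W$ is singular. The criterion of [7] is the first term of (1).

Let $\ell_\rho(x)$ be the supremum of $\ell(x,\Delta)$ over perturbations of size at most $\rho$, and let $\ell_\rho^*=\inf_x\ell_\rho(x)$. Thus $\ell_0$ is the nominal criterion. Our problem is to minimize the convex function $\ell_1$.

### 2.1 Uncertainty Models

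**Unstructured model (U).** Each of $C,W_d,W_p$ has the form

$$
X(\Delta)=X+L\Delta(I-H\Delta)^{-1}R,
\tag{2}
$$

with its own coefficients and its own block $\Delta$. The three blocks range independently over all contractions of their sizes. The matrices $I-H\Delta$ and $W$ are assumed nonsingular throughout this range.

**Structured model (S).** The matrix $W$ is affine in a vector $\delta$, and $C$ is affine in a separate vector $\theta$. The coordinates of $\xi=(\delta,\theta)$ are divided into groups $\xi_1,\dots,\xi_s$, each contained in $\delta$ or in $\theta$. The perturbations of size at most $\rho$ form the set

$$
\mathcal X_\rho=\{\xi:\ \|\xi_i\|\le\rho,\ i=1,\dots,s\}.
$$

Each of $W_d,W_p$ is either lower triangular for all $\delta$, or symmetric for all $\delta$ and positive definite at $\delta=0$. We assume that $W(0)$ is nonsingular and that

$$
E(\delta)=W(\delta)W(0)^{-1}-I\quad\text{satisfies}\quad\|E(\delta)\|\le\tfrac12\ \text{ on }\mathcal X_1.
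\tag{3}
$$

The matrix $E(\delta)$ is linear in $\delta$. Its eigenvalues are real, since each diagonal block is triangular or similar to a symmetric matrix.

Groups of size one correspond to repeated scalar blocks of any multiplicity. A nonrepeated full block entering $C$ affinely is also covered, because its spectral and Frobenius balls produce the same vectors $C(\Delta_c)x$.

### 2.2 Two Robustness Lemmas

Let $M\in\mathbb R^{q\times p}$ with $\|M\|<1$. For $b\in\mathbb R^q$ and $u\in\mathbb R^p$ with $\|u\|\le\|b\|$, define

$$
\Psi(b,u)=\min\{\det(I-M\Delta):\ \|\Delta\|\le1,\ \Delta b=u\}.
$$

For $b\ne0$, put $w=b-Mu$, so that $b^Tw>0$. With the notation $\langle b,w\rangle_z=b^T(I-zMM^T)^{-1}w$, set

$$
\phi(z)=\frac{\|b\|^2\langle w,w\rangle_z+(z-1)\big(\langle b,b\rangle_z\langle w,w\rangle_z-\langle b,w\rangle_z^2\big)}{(b^Tw)^2}.
\tag{4}
$$

**Lemma 1** *We have $\Psi(0,0)=\prod_i(1-\sigma_i(M))$. For $b\ne0$,*

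$$
\log\frac{\Psi(b,u)}{\Psi(0,0)}
=\log\frac{\langle w,w\rangle_1}{b^Tw}-\frac1\pi\int_0^\infty\frac{\log\phi(-t^2)}{1+t^2}\,dt,
\tag{5}
$$

*and $|\log\phi(-t^2)|\le2\log(1+t^2)$. For every integer $r\ge1$, the subtracted term in (5) differs from*

$$
\sum_{|j|\le4r^2}c_j\log\phi(-t_j^2),\qquad
t_j=\Big(1+\frac1r\Big)^j,\quad c_j=\frac{t_j\log(1+1/r)}{\pi(1+t_j^2)},
\tag{6}
$$

*by at most an absolute constant times $e^{-r}$.*

Thus $O(r^2)$ quadratic forms in $(b,u)$ determine the worst log-determinant to accuracy $O(e^{-r})$, whatever the size and conditioning of $M$.

The second lemma concerns model (S). For a polynomial $f$ of degree at most two, define

$$
\operatorname{val}(f)=\inf\Big\{t:\ \exists\lambda_i\ge0\text{ with }f(\xi)+\sum_i\lambda_i(1-\|\xi_i\|^2)\le t\text{ for all }\xi\Big\}.
\tag{7}
$$

This is a subadditive upper bound on the maximum of $f$ over $\mathcal X_1$.

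**Lemma 2**

*(a) If $f$ is linear, then $\operatorname{val}(f)=\max_{\mathcal X_1}f$.*

*(b) If $f$ is convex, then $\operatorname{val}(f)\le\max_{\mathcal X_{\sqrt{\pi/2}}}f$.*

*(c) If $f$ is bilinear in $(\delta,\theta)$, then $\operatorname{val}(f)\le\frac{\pi}{4-\pi}\max_{\mathcal X_1}f$.*

Both lemmas are proved in Appendix A.

**Remark 3** *For homogeneous $f$ on a box, part (b) is Nesterov's theorem [14]. The point here is that an arbitrary linear term costs nothing. The proof uses a rounding that preserves means, an idea also found in [16]. Part (c) follows Rietz's approach [17] to Grothendieck's inequality.*

## 3 Robust Estimation

### 3.1 Unstructured Uncertainty

We use the following result of Grigoriev and Pasechnik [10, Theorem 1.2]. Let $Q$ be a list of $k$ integer polynomials of degree at most two in $v$ variables, and let $P$ be an integer polynomial of degree $d$ in $k$ variables. Algebraic points meeting every connected component of the real zero set of $P\circ Q$ can be computed in $(dv)^{O(k)}$ arithmetic operations. The degrees involved are $(dv)^{O(k)}$, and bit lengths are at most $(dv)^{O(k)}$ times those of the input.

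**Theorem 4** *Consider model (U), with rational data of total bit length $N$, and let $0<\varepsilon<1/3$. An estimate $\hat x$ and a number $\hat\ell$ such that*

$$
\ell_1(\hat x)\le\hat\ell\le\ell_1^*+\varepsilon
\tag{8}
$$

*can be computed in time $(N\log\frac1\varepsilon)^{O(\log^2\frac1\varepsilon)}$. In particular, any fixed fraction below one of the optimal worst-case likelihood is attainable in polynomial time.*

**PROOF.** Let $r$ be $\lceil\log(1/\varepsilon)\rceil$ plus a sufficiently large constant. It suffices to achieve errors $O(e^{-r})$. Below, "poly" denotes a fixed polynomial in $N$ and $r$, which may change from one occurrence to the next.

*Step 1: reduction to affine blocks.* Well-posedness of (2) means that $\|H\|<1$. For a whitening factor,

$$
\det X(\Delta)=\det X\,\frac{\det(I-H'\Delta)}{\det(I-H\Delta)},\qquad H'=H-RX^{-1}L,
$$

so also $\|H'\|<1$. A rational matrix $Y$ of polynomial bit length with $\|Y\|<1$ satisfies

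$$
1-\|Y\|^2\ge\det(I-YY^T)\ge2^{-\rm poly}.
$$

Hence $C$, $W$ and $W^{-1}$ are uniformly bounded by $2^{\rm poly}$. By the prior term in (1), the minimizer of $\ell_1$ lies, with a unit margin, in a known ball $\mathcal B$ of radius $2^{\rm poly}$. On $\mathcal B$, the function $\ell$ has Lipschitz constant $2^{\rm poly}$ in $x$, $C$ and $W$.

As $\Delta$ ranges over the contractions, $Z=\Delta(I-H\Delta)^{-1}$ ranges over the solutions of $Z^TZ\preceq(I+HZ)^T(I+HZ)$. Completing the square shows that these are the matrices

$$
Z=(I-H^TH)^{-1}H^T+(I-H^TH)^{-1/2}\Delta'(I-HH^T)^{-1/2},\qquad\|\Delta'\|\le1.
$$

We may therefore take $H=0$ in all three models. Rounding the new coefficients to poly bits preserves nonsingularity and changes $\ell$ by at most $e^{-r}$ on $\mathcal B$.

*Step 2: the worst case for a given $x$.* Fix $x\in\mathcal B$ with poly bits. The measurement and prior terms are maximized separately. We treat the former; the latter is the same problem without regression uncertainty.

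Write $W_d=W_0+L\Delta_dR$ and $M=-RW_0^{-1}L$. Then $\det W_d=\det W_0\det(I-M\Delta_d)$, and $\|M\|\le1-2^{-\rm poly}$. Put

$$
u_c=\Delta_cR_cx,\qquad e_d=y_s-Cx-L_cu_c,\qquad b=Re_d,\qquad u=\Delta_db.
$$

Up to a known constant, the problem is

$$
\max_{u_c,u}\ \|W_0e_d+Lu\|^2-2\log\Psi(b,u)
\quad\text{subject to}\quad\|u_c\|^2\le\|R_cx\|^2,\quad\|u\|^2\le\|b\|^2.
\tag{9}
$$

Here $e_d$, $b$ and $w=b-Mu$ are affine in $(u_c,u)$.

Consider first the points with $b\ne0$. Impose this condition by $s\|b\|^2=1$, with a new scalar $s$. Replace $\log\Psi$ by the approximation (5), (6), and introduce a scalar variable for the argument of each of its $O(r^2)$ logarithms. After clearing positive denominators, these variables are defined by equations of bounded degree in $O(r^2)$ quadratic polynomials.

All the arguments lie between $2^{-\rm poly}$ and $2^{\rm poly}$, by Lemma 1 and the bound on $\|M\|$. Enumerate the $(Nr)^{O(r^2)}$ ways of assigning to each an interval $[2^i,2^{i+1}]$. On such an interval, the Taylor polynomial of degree $r$ at the midpoint approximates the logarithm within $3^{-r}$. Since $\sum_jc_j=O(1)$, substituting these polynomials and rounding coefficients changes the objective by $O(e^{-r})$.

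For each assignment, ask whether the resulting objective reaches a given rational threshold. Turn the inequalities into equations with squared slack variables, and add the squares of all equations. This gives one equation $P\circ Q=0$, with $k=O(r^2)$ and $d=O(r)$. By the result quoted above, we can decide its solvability and find a solution in time $(Nr)^{O(r^2)}$. Bisection on the threshold takes poly steps. The points with $b=0$ are handled in the same way, with $\Psi$ constant and the equation $\|b\|^2=0$.

We obtain an algebraic point that is feasible and $O(e^{-r})$-optimal for (9). It determines a contraction $\Delta_c$ of rank at most one, and a minimizing $\Delta_d$ through (A.1) and (A.2) below. Because of the bounds in Step 1, it suffices to compute the normalized vectors and a singular value decomposition to poly bits, and then round to rational contractions. Thus, in time $(Nr)^{O(r^2)}$, we find an admissible $\Delta(x)$ with

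$$
\ell(x,\Delta(x))\ge\ell_1(x)-O(e^{-r}).
\tag{10}
$$

*Step 3: minimization.* Run the ellipsoid method [11] on $\mathcal B$. At a center $x_i\in\mathcal B$, cut with the gradient of the convex quadratic $f_i=\ell(\cdot,\Delta(x_i))$. Any point $x$ removed by this cut satisfies

$$
\ell_1(x)\ge f_i(x)\ge f_i(x_i)\ge\ell_1(x_i)-O(e^{-r}).
$$

If the gradient vanishes, this holds for all $x$ and we stop. The $e^{-r}$-optimal points contain a ball of radius $2^{-\rm poly}$, so one of them is removed within poly steps. Hence some $x_i$ is $O(e^{-r})$-optimal. By (10), so is the center with the smallest computed value $f_i(x_i)$. Take this center as $\hat x$, and add the error bound to its computed value to obtain $\hat\ell$. □

### 3.2 The Cost of Higher Accuracy

For the residual alone, one unstructured block is solved exactly by the SDP of [7]. The next theorem shows that the determinant changes the complexity of the problem. We use the NP-hardness of maximum cut, and the standard consequence of the Exponential Time Hypothesis (ETH) and sparsification [12] that maximum cut on $k$ vertices has no algorithm of time $2^{o(k)}$.

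**Theorem 5** *Consider computing $\ell_1^*$ within $\varepsilon$ in model (U), with only $W_d$ uncertain and $H=0$.*

*(a) Unless P = NP, this cannot be done in time polynomial in $N$ and $\log\frac1\varepsilon$.*

*(b) Under ETH, it cannot be done in time $2^{o(\log^2\frac1\varepsilon)}N^{O(1)}$. Moreover, the exponent in Theorem 4 cannot be replaced by $o(\log^2\frac1\varepsilon/\log\log\frac1\varepsilon)$.*

**PROOF.** Let $A$ be the Laplacian of a simple graph on $k\ge2$ vertices, with maximum cut $\kappa$. Then $\|A\|\le k$, and the maximum of $v^TAv$ over sign vectors $v$ is $4\kappa$. Put

$$
\beta=1-1/\lceil\sqrt k\rceil,\qquad s_i=\beta^i,\qquad\Sigma=\operatorname{diag}(s_1,\dots,s_k).
$$

This spacing is borrowed from Newman's rational approximation of $|t|$ [15].

For $\|u\|\le1$, set $y_i=u_i^2$. Since $\pi s=\int_0^\infty\log(1+s^2/t^2)\,dt$ for $s\ge0$, the sum of the singular values of $\Sigma(I-uu^T)^{1/2}$ is

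$$
\chi(y)=\operatorname{tr}\Sigma+\frac1\pi\int_0^\infty\log\Big(1-\sum_iy_ih_i(t)\Big)dt,
\qquad h_i(t)=\frac{s_i^2}{t^2+s_i^2}.
$$

In the interior of the simplex,

$$
-\nabla^2\chi\succeq\frac1\pi\int_0^\infty hh^T\,dt=\left[\frac{s_is_j}{2(s_i+s_j)}\right]_{i,j}.
$$

By Cauchy's determinant formula, the $i$th diagonal entry of the inverse of the last matrix is

$$
\frac4{s_i}\prod_{j\ne i}\Big(\frac{s_i+s_j}{s_i-s_j}\Big)^2
\le4\beta^{-k}\prod_{j\ge1}\Big(\frac{1+\beta^j}{1-\beta^j}\Big)^4=2^{O(\sqrt k)}.
$$

The last estimate follows by comparing the logarithm of the product with an integral, which is $O(1/\log(1/\beta))$. Bounding the inverse by its trace gives $-\nabla^2\chi\succeq2\alpha I$, for a rational $\alpha=2^{-\Theta(\sqrt k)}\le1$.

Let $y^0=\mathbf 1/(4k)$, $c=-\nabla\chi(y^0)$ and $\chi_0=\chi(y^0)+c^Ty^0$. The integral formula gives $c_i\ge s_i/2>0$. With $B=\Sigma(I-\mathbf{11}^T/(4k))\Sigma$ we also have $\chi(y^0)=\operatorname{tr}B^{1/2}$ and $c=\frac12\Sigma B^{-1/2}\Sigma\mathbf 1$. These quantities can therefore be computed to polynomially many bits in polynomial time. Strong concavity gives

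$$
\chi(y)+c^Ty\le\chi_0-\alpha\|y-y^0\|^2.
\tag{11}
$$

Set $\tau=\alpha/(40k^4)$ and $K=\operatorname{diag}(c)+\tau A\succ0$, and let

$$
V=\max_{\|u\|\le1}\ \big(\chi(y)+u^TKu\big).
$$

Vectors with entries $\pm1/(2\sqrt k)$ show that $V\ge\chi_0+\tau\kappa/k$. Given any $u$, let $u^0$ be such a vector with the same signs, and put $d=\|u-u^0\|$. Then $\|y-y^0\|^2\ge d^2/(4k)$ and $u^TAu\le\kappa/k+2kd$. By (11),

$$
0\le V-\chi_0-\frac{\tau\kappa}k\le\max_d\Big(2k\tau d-\frac{\alpha d^2}{4k}\Big)=\frac{\tau}{10k}.
\tag{12}
$$

It remains to realize $V$ as a likelihood. Let $\mu=\tau/(20k^2)$, and compute an invertible rational $k\times k$ matrix $L$ with $\|L^TL-2\mu K\|\le\mu^2$. Take $n=1$, $C=0$, $W_p=1$, $x_s=0$, $y_s=(1,0,\dots,0)^T$, and

$$
W_d(\Delta)=I_{k+1}-\begin{bmatrix}0\\L\end{bmatrix}\Delta\begin{bmatrix}1&0\\0&\mu\Sigma L^{-1}\end{bmatrix},
\qquad\Delta\in\mathbb R^{k\times(k+1)}.
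$$

The contractions are $\Delta=[\,u\ \ (I-uu^T)^{1/2}\Gamma\,]$ with $\|u\|,\|\Gamma\|\le1$. For these,

$$
\|W_dy_s\|^2=1+\|Lu\|^2,\qquad\det W_d=\det\big(I-\mu\Sigma(I-uu^T)^{1/2}\Gamma\big)>0.
$$

Minimize the determinant over $\Gamma$ by the first assertion of Lemma 1, and use $0\le-\log(1-t)-t\le t^2$ on $[0,1/2]$. This yields

$$
|\ell_1^*-1-2\mu V|\le(2k+1)\mu^2.
$$

An approximation of $\ell_1^*$ within $\varepsilon=\mu^2$ thus determines $V$ within $(k+1)\mu\le\tau/(10k)$. By (12), it determines the integer $\kappa$. The construction takes polynomial time, with $N=k^{O(1)}$ and $\log(1/\varepsilon)=\Theta(\sqrt k)$. An algorithm as in (a) would solve maximum cut in polynomial time, and either algorithm in (b) would solve it in time $2^{o(k)}$. □

### 3.3 Structured Uncertainty

In model (S), let $\nu=(1,\delta)\otimes(1,\theta)$. Then $We=\mathcal A(x)\nu$, where $\mathcal A(x)$ is a matrix affine in $x$. Define

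$$
\psi(\delta)=-2\log|\det W(0)|-2\operatorname{tr}E+\tfrac85\operatorname{tr}E^2 .
$$

Consider minimizing $t$ over $x$, $t$, $\lambda_i\ge0$, $\Xi\succeq0$ and symmetric $\Theta$, subject to

$$
\begin{bmatrix}I&\mathcal A(x)\\\mathcal A(x)^T&\Theta\end{bmatrix}\succeq0,
\tag{13}
$$

$$
\nu^T\Theta\nu\equiv t-\psi(\delta)-\sum_i\lambda_i(1-\|\xi_i\|^2)
-\operatorname{tr}\Big[\Xi\big(\theta\theta^T\otimes(\tfrac14I-E^TE)\big)\Big].
\tag{14}
$$

Condition (14) is an identity between polynomials in $\xi$ of degree at most four, and amounts to linear equations in the unknowns. The problem is therefore an SDP of polynomial size. Let $\bar\ell(x)$ be its value for fixed $x$.

**Theorem 6** *In model (S), for every $x$ and every $\rho>0$,*

$$
\ell_1(x)\le\bar\ell(x)\le\ell_0(x)+\Big(\frac2\rho+\frac{14}{\rho^2}\Big)\big(\ell_\rho(x)-\ell_0(x)\big).
\tag{15}
$$

*In particular, the increase $\ell_1(x)-\ell_0(x)$ due to uncertainty is overestimated by a factor of at most $16$, and a minimizer $\hat x$ of $\bar\ell$ satisfies*

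$$
\ell_1^*\le\ell_1(\hat x)\le\bar\ell(\hat x)\le\ell_5^*.
$$

*If the covariances are known, $\ell_5^*$ can be replaced by $\ell^*_{\sqrt{\pi/2}}$.*

**PROOF.** The function $2(s-\log(1+s))/s^2=\int_0^1 2v/(1+sv)\,dv$ is decreasing on $(-1,\infty)$. It is below $8/5$ at $s=-1/2$ and above $3/5$ at $s=1$. Applying this to the real eigenvalues of $E$ and using (3) gives $-2\log|\det W|\le\psi$ on $\mathcal X_1$. The multiplier terms subtracted in (14) are nonnegative there, so (13) and (14) imply $\ell_1(x)\le t$.

For the upper bound, fix $x$ and write $W(0)e=a+z$, where $a$ is constant and $z=Z\theta$. Then

$$
\|We\|^2=\|a\|^2+2a^T(Ea+z)+2a^TEz+\|Ea+z+Ez\|^2.
\tag{16}
$$

Let $f=\ell_0(x)+f_1+f_2+f_3+f_4$, where

$$
\begin{aligned}
f_1&=2a^T(Ea+z)-2\operatorname{tr}E,&f_2&=2a^TEz,\\
f_3&=\tfrac52\|Ea\|^2+\tfrac85\operatorname{tr}E^2,&f_4&=\tfrac{15}4\|z\|^2.
\end{aligned}
$$

Here $f_1$ is linear, $f_2$ is bilinear, and $f_3,f_4$ are nonnegative quadratic forms.

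Choose $\Xi=5(\operatorname{vec}Z)(\operatorname{vec}Z)^T$. The trace term in (14) becomes $5z^T(\frac14I-E^TE)z$, and

$$
f-\psi-5z^T(\tfrac14I-E^TE)z-\|We\|^2
=\tfrac52\|Ea\|^2+\tfrac52\|z\|^2+5\|Ez\|^2-\|Ea+z+Ez\|^2 .
$$

Since $\frac25+\frac25+\frac15=1$, the right side is a positive semidefinite form in the three vectors $Ea,z,Ez$. It is thus a sum of squares of linear forms in $\nu$. So is the nonnegative quadratic polynomial $t-f-\sum_i\lambda_i(1-\|\xi_i\|^2)$, for any $(t,\lambda)$ feasible in (7). Adding the two gives a feasible $\Theta\succeq\mathcal A(x)^T\mathcal A(x)$. Hence

$$
\bar\ell(x)\le\operatorname{val}(f)\le\ell_0(x)+\sum_{j=1}^4\operatorname{val}(f_j).
\tag{17}
$$

Put $\Phi=\ell_\rho(x)-\ell_0(x)$, which we may assume finite. On $\mathcal X_\rho$ the eigenvalues of $E$ lie in $(-1,1)$, since an eigenvalue $s$ with $|s|\ge1$ would make $W(-\delta/s)$ singular. By (16) and the scalar bound above,

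$$
f_1+f_2+\|Ea+z+Ez\|^2+\tfrac35\operatorname{tr}E^2\le\Phi\quad\text{on }\mathcal X_\rho.
\tag{18}
$$

Setting $\theta=0$, then $\delta=0$, and adding gives $f_1\le2\Phi$. Averaging (18) at $\xi$ and $-\xi$ gives $f_2\le\Phi$. The same average gives $f_3\le\frac83\Phi$ when $\theta=0$, and $f_4\le\frac{15}4\Phi$ when $\delta=0$. These four bounds hold on $\mathcal X_\rho$. By homogeneity and Lemma 2,

$$
\sum_j\operatorname{val}(f_j)\le\frac{2\Phi}\rho+\Big[\frac\pi{4-\pi}+\frac\pi2\Big(\frac83+\frac{15}4\Big)\Big]\frac\Phi{\rho^2}.
$$

The bracket is less than $14$, which proves (15). Taking $\rho=1$ and $\rho=5$ gives the two consequences.

With known covariances, $\ell(x,\cdot)$ is a convex quadratic polynomial. Choosing $\Xi=0$ and applying Lemma 2(b) gives $\bar\ell(x)\le\operatorname{val}(\ell(x,\cdot))\le\ell_{\sqrt{\pi/2}}(x)$. □

The last constant also applies to the original SDP. In the notation of [7], an affine residual is $a+L\Delta b$, with $a=Fx-g$ and $b=R_Fx-R_g$. Let $\eta_{WCML}(\rho)$ be its optimal worst-case norm over $\|\Delta\|\le\rho$, and let $\eta_{RML}$ be the bound given by Theorem 3 of [7] for $\rho=1$.

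**Theorem 7** *Suppose that the residual is affine and that $\Delta$ is block diagonal, with any number of repeated real scalar blocks and nonrepeated full blocks. Then*

$$
\eta_{WCML}(1)\le\eta_{RML}\le\eta_{WCML}\big(\sqrt{\pi/2}\big).
$$

*For any fixed $1<\rho<\sqrt{\pi/2}$, it is NP-hard to compute a number between $\eta_{WCML}(1)$ and $\eta_{WCML}(\rho)$, or between $\ell_1^*$ and $\ell_\rho^*$, even with known covariances.*

**PROOF.** The first inequality is in [7]. For the second, fix $x$ and partition $L$ and $b$ according to the blocks. Put $B_i=L_ib_i$ for a scalar block and $B_i=\|b_i\|L_i$ for a full block. The residuals at size $\rho$ are exactly the vectors $a+\sum_iB_i\xi_i$ with $\xi\in\mathcal X_\rho$.

Let $\eta$ exceed their largest norm at size $\sqrt{\pi/2}$. Apply Lemma 2(b) to the squared norm, increase the multipliers slightly to make the inequality strict, and take Schur complements. We obtain $\lambda_i>0$ with

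$$
\begin{bmatrix}I-\sum_iB_iB_i^T/\lambda_i&a\\a^T&\eta^2-\sum_i\lambda_i\end{bmatrix}\succ0.
$$

Choose the scaling blocks $S_i,T_i$ equal to $b_ib_i^T/\lambda_i+\mu I$ for a scalar block, and to $(\|b_i\|^2/\lambda_i+\mu)I$ for a full block. Then $b_i^TS_i^{-1}b_i\le\lambda_i$, and $L_iT_iL_i^T\to B_iB_i^T/\lambda_i$ as $\mu\downarrow0$. For small $\mu>0$, therefore,

$$
\begin{bmatrix}I-LTL^T&0&a\\0&S&b\\a^T&b^T&\eta^2\end{bmatrix}\succ0.
$$

This is constraint (12) of [7] with $H=0$ and $G=0$. Hence $\eta_{RML}\le\eta$, and minimizing over $x$ proves the inequality.

By [6, Theorem 1.3], it is NP-hard to approximate $\beta=\max_{\|\theta\|_\infty\le1}\|B\theta\|$, for a given matrix $B$, within any fixed factor below $\sqrt{\pi/2}$. Take $n=1$, $C(\theta)=B\theta$, $y_s=0$, $x_s=1$ and $W=I$. Then

$$
\ell_\rho^*=\eta_{WCML}(\rho)^2=\min_x\big(\rho^2\beta^2x^2+(x-1)^2\big)=\frac{\rho^2\beta^2}{1+\rho^2\beta^2}.
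$$

A number in either stated interval would determine $\beta$ within the factor $\rho$. □

## 4 Example

Let $m=n=1$, $C=1$, $y_s=0$, $W_p=1$ and $x_s=\sqrt{2K}$, with $K>0$. Let $W_d$ range over $[e^{-K},1]$. There is one unstructured block, so the SDP of [7] minimizes the worst-case squared residual $x^2+(x-x_s)^2$ exactly. Its estimate is $x_s/2$.

The complete criterion is convex in $W_d$, and hence

$$
\ell_1(x)=(x-x_s)^2+\max\{x^2,\ e^{-2K}x^2+2K\}.
$$

It follows that $\ell_1(x_s/2)\ge5K/2$, whereas $\ell_1(x_s)\le2K+1$. The worst-case likelihood of the residual-based estimate falls short of the optimum by a factor of at least $e^{K/4-1/2}$. For the estimate of Theorem 4 this factor is at most $e^{\varepsilon/2}$.

Bounding the determinant separately does not give the accuracy of Theorem 6 either. Take $C=0$, $y_s=1$, $x=x_s$, $W_p=1$ and $W_d=1+h\delta$, with $|\delta|\le1$ and $h$ small. The separate maxima of the two terms in (1) add up to at least $1+4h$. The true value is $1+2h^2+O(h^3)$, and (15) gives a bound of $1+O(h^2)$.

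## 5 Conclusions

With one unstructured block in each of the three model matrices, the complete worst-case likelihood can be optimized to any fixed accuracy in polynomial time. Under ETH, the exponent of the running time is nearly the best possible. The algorithm uses real algebraic computation and is intended as a complexity result.

For the structured affine model (S), one SDP gives a guarantee independent of the number of observations and uncertain parameters. The factor $\sqrt{\pi/2}$ for known covariances is optimal unless P = NP. The factor five for uncertain covariances is not claimed to be optimal, and the structured results do not cover general rational dependence on the parameters.

## A Appendix

### Proof of Lemma 1

For a contraction $\Delta$, Hölder's inequality for Schatten norms gives

$$
-\log\det(I-M\Delta)=\sum_{j\ge1}\frac{\operatorname{tr}[(M\Delta)^j]}j\le\sum_{j\ge1}\sum_i\frac{\sigma_i(M)^j}j .
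\tag{A.1}
$$

Equality holds when $\Delta$ is the transposed polar factor of $M$. This proves the formula for $\Psi(0,0)$.

Now let $b\ne0$. By homogeneity, assume $\|b\|=1$. Put

$$
v=Mu,\qquad d=b^Tw=1-b^Tv,\qquad\Pi=I-bb^T,\qquad U=(I-uu^T)^{1/2}.
$$

If $\Delta b=u$, then $\Delta\Delta^T=uu^T+\Delta\Pi\Delta^T$. The admissible matrices are therefore

$$
\Delta=ub^T+U\Gamma\Pi,\qquad\|\Gamma\|\le1,
\tag{A.2}
$$

a special case of the parametrization of contractive completions [8].

Let $T=(I-vb^T)^{-1}$, $Q=\Pi T=I-wb^T/d$ and $M'=QMU$. Then

$$
\det(I-M\Delta)=d\,\det(I-M'\Gamma).
$$

The left side never vanishes, so $\|M'\|<1$. Applying (A.1) to $M'$ gives

$$
\Psi(b,u)=d\prod_i(1-\sigma_i(M')).
\tag{A.3}
$$

We next show that

$$
\phi(z)=\frac{\det(I-zM'M'^T)}{\det(I-zMM^T)}.
\tag{A.4}
$$

Since $Q\Pi=\Pi$ and $Qv=Qb$,

$$
I-zM'M'^T=bb^T+QSQ^T,\qquad S=I-zMM^T+(z-1)bb^T.
$$

In an orthonormal basis starting with $b$, the determinant of this matrix is the $(1,1)$ cofactor of $TST^T$. As $\det T=1/d$ and $T^{-1}b=w$, it equals $d^{-2}(\det S)\,w^TS^{-1}w$ whenever $S$ is invertible. This is the case near $z=1$. The rank-one formulas for $\det S$ and $S^{-1}$ now give (A.4) near $z=1$, and hence as an identity of rational functions.

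For $0\le\sigma<1$,

$$
\log(1-\sigma)=\log(1-\sigma^2)-\frac1\pi\int_0^\infty\frac{\log(1+\sigma^2t^2)}{1+t^2}\,dt.
$$

Sum this over the singular values of $M'$ and of $M$, and subtract. Together with (A.3), (A.4) and $d\,\phi(1)=\langle w,w\rangle_1/d$, this proves (5).

It remains to prove the estimates. The matrix $M'-M=(Q-I)MU+M(U-I)$ has rank at most two. By interlacing, the function

$$
J(\sigma)=\#\{i:\sigma_i(M')>\sigma\}-\#\{i:\sigma_i(M)>\sigma\}
$$

satisfies $|J|\le2$. By (A.4),

$$
\log\phi(-t^2)=\int_0^1J(\sigma)\frac{2\sigma t^2}{1+\sigma^2t^2}\,d\sigma .
$$

This gives the stated bound for real $t$. It also defines an analytic extension to $|\arg t|\le\pi/4$, bounded by $2\sqrt2\log(1+|t|^2)$. Consequently

$$
F(s)=\frac{e^s\log\phi(-e^{2s})}{\pi(1+e^{2s})}
$$

is analytic and $O(e^{-|\operatorname{Re}s|/2})$ on the strip $|\operatorname{Im}s|<\pi/4$, with an absolute constant. Its integral over the real line is the subtracted term in (5).

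Suppose a function is analytic and tends uniformly to zero in a strip of half-width $a$, and its absolute integrals along horizontal lines are at most $K$. Then the infinite trapezoidal rule of step $\tau$ has error at most $2K/(e^{2\pi a/\tau}-1)$ [18, Theorem 5.1]. Take $\tau=\log(1+1/r)\in[1/(2r),1/r]$. The error for $F$ is $O(e^{-r})$, and the terms with $|j|>4r^2$ contribute $O(e^{-2r^2\tau})=O(e^{-r})$. The remaining sum is (6). □

### Proof of Lemma 2

By semidefinite duality, $\operatorname{val}(f)$ is the supremum of $\mathbb Ef(\xi)$ over random vectors with $\mathbb E\|\xi_i\|^2\le1$. There is no duality gap, because this moment problem is bounded and strictly feasible. Part (a) follows, since $\mathbb E\xi\in\mathcal X_1$. Only the first two moments matter, so we may take $\xi=\bar\xi+V\omega$, with $\omega$ a standard gaussian vector.

We first prove that, for every vector $y$ and matrix $Y$,

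$$
\mathbb E\|y+Y\omega\|\ge\sqrt{2/\pi}\;\big\|[\,y\ \ Y\,]\big\|_F.
\tag{A.5}
$$

In the scalar case it suffices to take $Y=1$ and $y\ge0$. There is equality at $y=0$. The derivative of the difference of the two sides is $\sqrt{2/\pi}$ times

$$
h(y)=\int_0^ye^{-t^2/2}dt-\frac y{\sqrt{1+y^2}}.
$$

The sign of $h'(y)$ is that of $3\log(1+y^2)-y^2$, which is first positive and then negative. Since $h(0)=0$ and $h(\infty)=\sqrt{\pi/2}-1>0$, we have $h\ge0$. The vector case follows from $\mathbb E\|X\|\ge(\sum_j(\mathbb E|X_j|)^2)^{1/2}$.

Consider the matrices $\mathbb E\big[p(\omega)[\,1\ \ \omega^T]\big]$, where $p$ ranges over measurable vector functions with $\|p\|\le\sqrt{\pi/2}$. They form a convex set, which is compact by weak-star compactness. Its support function at $[\,y\ \ Y\,]$ is $\sqrt{\pi/2}\,\mathbb E\|y+Y\omega\|$. By (A.5), the set contains the Frobenius unit ball.

For each group we can therefore choose $\xi_i'(\omega)$ such that

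$$
\|\xi_i'\|^2\le\tfrac\pi2\,\mathbb E\|\xi_i\|^2,\qquad
\mathbb E\big[\xi_i'[\,1\ \ \omega^T]\big]=[\,\bar\xi_i\ \ V_i\,].
$$

Then $\xi'\in\mathcal X_{\sqrt{\pi/2}}$. The remainder $\zeta=\xi'-\xi$ has mean zero and is uncorrelated with $\xi$, so $\mathbb E\|\zeta_i\|^2\le\pi/2-1$. If $f^{(2)}$ is the homogeneous quadratic part of $f$, then

$$
\mathbb Ef(\xi)=\mathbb Ef(\xi')-\mathbb Ef^{(2)}(\zeta).
\tag{A.6}
$$

For convex $f$ we have $f^{(2)}\ge0$, which proves (b). For bilinear $f$, changing the sign of $\theta$ shows that $\operatorname{val}(-f)=\operatorname{val}(f)$. Thus (A.6) gives

$$
\operatorname{val}(f)\le\tfrac\pi2\max_{\mathcal X_1}f+\big(\tfrac\pi2-1\big)\operatorname{val}(f),
$$

which is (c). □
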